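# Estimation of a groupwise additive multiple-index model with unobserved groups: identifiability and minimax rates under normal designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a groupwise additive multiple-index model with jointly normal predictors when some groups are never observed and no instrument or proxy is available. Suppose first that the number of unobserved groups is known. If their component functions are nonlinear, at most one is quadratic, and a rank condition and a mild error condition hold, then all component functions are identified, including the unobserved ones. As an application, we determine exactly when the linear coefficient of a partially linear single-index model is identified without observing the single-index predictors. Suppose next that the number of unobserved groups is unrestricted. In fixed dimension, under covariance and growth bounds and with a sub-Gaussian unobserved part, we bound the minimax risk for an observed index from both sides. The risk is of order $(\log n)^{-(q-1)/2}$ for a polynomial component of degree $q$, and is $\exp\{-\Theta(\sqrt{\log n})\}$ for a sine or exponential component. For the component $uI(u<0)$ it is at most a negative power of $n$.

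*Key words and phrases:* Identifiability, index estimation, minimax rate, multiple-index models, omitted variables.

## 1. Introduction

In many regression problems the predictors come in groups, each from its own instrument or data source. A convenient semi-parametric description is the groupwise additive multiple-index model

$$Y=\sum_{k=1}^K g_k(\beta_k^\top V_k)+\epsilon,\tag{1.1}$$

where $V_k\in\mathbb R^{p_k}$ is the $k$th group, $g_k$ is an unknown component function, and $\epsilon$ is independent of $V=(V_1^\top,\ldots,V_K^\top)^\top$. Wang, Zhang, Liang and Zhu (2015) showed that, under a linearity condition, the least squares vector of $Y$ on $V$ has blocks $\phi_k\beta_k$. One linear fit thus gives every index with $\phi_k\ne0$, even when the groups are correlated.

That fit uses all the groups, whereas a whole source may be unavailable. Suppose that we observe only $Y$ and $X=(V_1^\top,\ldots,V_J^\top)^\top$. For normal $V$, the least squares vector of $Y$ on $X$ is

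$$(\phi_1\beta_1^\top,\ldots,\phi_J\beta_J^\top)^\top+A^\top(\phi_{J+1},\ldots,\phi_K)^\top,$$

where $A$ is the regression matrix of the unobserved indices on $X$. The second term can point in any direction. Nonparametric regression does not remove the difficulty, because each unobserved group adds to $E(Y\mid X)$ a ridge function that looks like a true component. We ask which parts of (1.1) can still be recovered, and how accurately.

Omitted variables are usually handled through instruments (Hall and Horowitz 2005), proxies (Miao, Geng and Tchetgen Tchetgen 2018) or bounds on the bias (Chernozhukov et al. 2022). Identification without side information goes back to Reiersøl (1950) for linear measurement error models; Schennach and Hu (2013) gave a nonparametric version. For omitted variables in linear models, Lewbel, Schennach and Zhang (2024) and Nath and Yuan (2026) exploited non-normality of the latent variables.

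With normal predictors, D'Amour (2019) showed that identification fails unless the outcome model is restricted. Kong, Yang and Wang (2022) restored it for a binary response with a known non-probit link, one confounder entering linearly, and a sign restriction. Janzing et al. (2009) allowed a nonlinear confounder but no direct effect, and obtained identification in a small-noise limit. We know of no published result that identifies a linear coefficient through an unknown nonlinear effect of omitted normal variables, or that gives minimax rates in this setting.

We obtain results of both kinds. When the number of unobserved groups is known, their nonlinearity can identify all the components, even with normal predictors and a normal error. When the number is unrestricted, we characterize the functions that unobserved groups can imitate in a sample of size $n$. Up to constants, they are the functions that are holomorphic and of size $\sqrt{\log n}$ on a complex polydisc of radius $\sqrt{\log n}$. Minimax rates follow from this characterization.

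Section 2 states the results on identifiability and estimation. Subsection 3.1 applies them to partially linear single-index models, and Subsection 3.2 to particular component functions. All proofs are in the Appendix.

## 2. Identifiability and estimation

Throughout, a *model* means (1.1) with the following properties:

- $V$ is centered normal with nonsingular covariance, and $\mathrm{Var}(\beta_k^\top V_k)=1$;
- each $g_k$ is continuous;
- $g_k(\beta_k^\top V_k)$ and $\epsilon$ are integrable.

Let $p=p_1+\cdots+p_J$ and $r=K-J$. Put $U_l=\beta_{J+l}^\top V_{J+l}$ and $h_l=g_{J+l}$ for $l\le r$. Then

$$Y=m(X)+W,\qquad W=G(U)+\epsilon,\qquad U=AX+\xi,$$

where $m(X)=\sum_{k\le J}g_k(\beta_k^\top V_k)$ and $G(U)=\sum_l h_l(U_l)$. The vector $\xi\sim N(0,\Gamma)$ is independent of $X$, and $\Gamma$ is nonsingular.

We first let $r\ge1$ be known, and impose the following conditions.

**(A1)** The $r\times p$ matrix $A$ has rank $r$.

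**(A2)** No $h_l$ is affine, and at most one is a quadratic polynomial.

**(A3)** The characteristic function of $\epsilon$ has unbounded support.

Condition (A3) holds for normal and $t$ errors, and for every error with an exponential moment. The error distribution is otherwise unknown.

**Theorem 1.** *Let a model satisfy (A1)–(A3). Let a second model, marked by tildes, have at most $r$ unobserved groups and give the same law of $(X,Y)$. Then it has exactly $r$ unobserved groups, and $\tilde m-m$ is constant. After relabeling the unobserved indices and changing their signs,*

$$\tilde A=A,\qquad \tilde\Gamma=\Gamma,\qquad \tilde h_l-h_l\ \text{ is constant for every } l.$$

*If $m$ and $\tilde m$ are both affine, (A3) is not needed.*

The second model is not required to satisfy (A1)–(A3). In particular, every observed index with a nonconstant component is identified up to sign, including an index that enters linearly.

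**Remark 1.** Neither part of (A2) can be dropped. If $h_1(u)=u$, we may subtract $\beta_1^\top V_1$ from $U_1$ and add $u$ to $g_1(u)$. If $h_1(u)=h_2(u)=u^2$, we may rotate $(U_1,U_2)$. The restriction on quadratics is familiar from additive index models (Yuan 2011). The bound on the number of groups is also needed, since a normal error can itself serve as one more group with a linear component.

We now let the number of unobserved groups be arbitrary. Fix $p_1,\ldots,p_J$ and $L\ge7$. Let $\mathcal M$ be the class of models, with any $r\ge0$, that satisfy the following conditions.

**(B1)** $L^{-1}I_p\preceq \mathrm{Cov}(X\mid U)$ and $\mathrm{Cov}(X)\preceq LI_p$.

**(B2)** $E\exp(W^2/L^2)\le2$.

**(B3)** For $k\le J$, $g_k$ is locally absolutely continuous and $|g_k(u)|+|g_k'(u)|\le Le^{L|u|}$ almost everywhere.

Conditions (A1)–(A3) are no longer assumed. Write $d_W$ for the Wasserstein distance of order one, $N$ for a standard normal variable independent of everything else, and $\mathbb D_R=\{z\in\mathbb C^p:\|z\|_\infty\le R\}$. Unless stated otherwise, positive constants $c,C,C_1$ depend only on $L$ and $p$.

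The next two propositions describe what unobserved groups can imitate.

**Proposition 1.** *There are $C_1$ and $C$ with the following property. Let $R\ge1$, and let two models in $\mathcal M$ have laws $P,\tilde P$ of $(X,Y)$ with $d_W(P,\tilde P)\le e^{-C_1R^2}$. Then there is an entire function $D$, real on $\mathbb R^p$, such that*

$$|D|\le CR\ \text{ on }\mathbb D_R,\qquad |m-\tilde m-D|\le e^{-R^2}\ \text{ on }[-R,R]^p.$$

**Proposition 2.** *There are $c_0,R_0,C>0$, depending only on $p$, with the following property. Let $X\sim N(0,I_p)$ and $R\ge R_0$. Let $D$ be entire and real on $\mathbb R^p$, with $D(0)=0$ and $|D|\le c_0R$ on $\mathbb D_{4R}$. Then one can adjoin finitely many unobserved groups and a standard normal error so that (B1) and (B2) hold, and the laws of $(X,W)$ and $(X,D(X)+\sqrt2N)$ are within $Ce^{-R^2/10}$ in total variation.*

Given $n$ independent copies of $(X,Y)$ with empirical law $P_n$, we use the minimum distance principle (Wolfowitz 1957). Choose a model in $\mathcal M$ whose law $\hat P$ minimizes $d_W(\hat P,P_n)$ to within $1/n$, and let $\hat\beta_k$ be its index vectors. Searching over a countable dense family of laws makes the choice measurable. The loss is

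$$\ell_k(\hat\beta_k)=\{1-\mathrm{corr}^2(\hat\beta_k^\top V_k,\beta_k^\top V_k)\}^{1/2},$$

where the correlation is computed under the true law with $\hat\beta_k$ held fixed. Let $\nu_j(g)$ be the $L^2$ distance from $g(N)$ to the polynomials in $N$ of degree at most $j$.

**Theorem 2.** *For every model in $\mathcal M$ and all $n\ge2$, $k\le J$ and $j\ge1$,*

$$\nu_j(g_k)\,E\ell_k(\hat\beta_k)\le\Big(\frac{Cj}{\log n}\Big)^{j/2}+Cn^{-c}.$$

Neither the estimator nor the constants depend on $j$, so $j$ can be optimized for each component function. To assess the result, define

$$\mathcal R_n(g)=\inf_{b}\ \sup E\ell_1(b),$$

where $b$ ranges over all estimators and the supremum is over the models in $\mathcal M$ with $g_1=g$. Here the estimator is allowed to know $g$.

**Theorem 3.** *Let $p_1\ge2$. Let $g$ satisfy the bound in (B3) and extend to a nonconstant entire function of order less than two. Put $\mu_g(\rho)=\max_{z\in\mathbb C,|z|\le\rho}|g'(z)|$. There are $c,C>0$, depending on $L$, $p$ and $g$, such that for all large $n$,*

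$$\frac{c}{\mu_g(C\sqrt{\log n})}\le\mathcal R_n(g)\le\frac{C}{\mu_g(c\sqrt{\log n})}.$$

*The upper bound is attained by $\hat\beta_1$, which does not use $g$.*

**Remark 2.** The lower bound compares two models with normal errors, one of which has no unobserved group. The slow rate is therefore the price of being unable to rule out omitted groups. Our estimator serves to establish the rate; it uses $L$, and we do not claim that it is computationally practical. We also do not determine the rates when $r$ is bounded, which may be faster.

## 3. Applications

### 3.1. Partially linear single-index models with an unobserved index

Consider the case $K=2$, $J=1$ with a linear first component,

$$Y=\alpha^\top X+g(\gamma^\top Z)+\epsilon,\tag{3.1}$$

and suppose that $Z$ is unobserved. A random variable *has a normal component* if its law is the convolution of a nondegenerate normal law with another law. The following is an analogue of Reiersøl's theorem for omitted variables.

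**Corollary 1.** *Among models of the form (3.1), the law of $(X,Y)$ fails to determine $\alpha$ if and only if, for some $b$, the variable $Y-b^\top X$ is independent of $X$ and has a normal component. In particular, $\alpha$ is identified whenever $g$ is not affine and $\mathrm{Cov}(X,\gamma^\top Z)\neq0$.*

A quadratic link shows the mechanism. Let $g(u)=(u-u_0)^2$, $A\ne0$ and $E\epsilon^2<\infty$. Up to additive constants,

$$E(Y\mid X=x)=\alpha^\top x+(Ax-u_0)^2,\qquad \mathrm{Var}(Y\mid X=x)=4\Gamma(Ax-u_0)^2.$$

The mean cannot separate $\alpha$ from $u_0$. However, $\alpha$ is the gradient of the mean at any point where the variance is smallest.

### 3.2. Rates for particular component functions

The nonlinear components in the simulations of Wang et al. (2015) are quadratic, exponential, sinusoidal and piecewise linear. Once groups may be missing, these fall into three regimes.

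**Corollary 2.** *Let $p_1\ge2$, let $a,b\ne0$, and let $L$ be large enough that $g$ satisfies (B3).*

1. *If $g$ is a polynomial of degree $q\ge1$, then $\mathcal R_n(g)\asymp(\log n)^{-(q-1)/2}$.*
2. *If $g(u)=be^{au}$ or $b\sin(au)$, then $-\log\mathcal R_n(g)\asymp\sqrt{\log n}$.*
3. *If $g(u)=buI(u<0)$, then $\mathcal R_n(g)=O(n^{-c})$ for some $c>0$.*

The ordering differs from that for least squares with complete data, which relies on a linear trend. Over $\mathcal M$, an index with a linear component cannot be estimated with vanishing risk, while a kink permits a polynomial rate. The exponent in part 3 is not claimed to be sharp.

## Appendix: Proofs

Write $\varphi_\Omega$ for the $N(0,\Omega)$ density, extended to complex arguments, and $\varphi$ for the standard normal density. We often use completeness of the normal location family, that is, injectivity of convolution with $\varphi_\Omega$. For two models, put $\Delta=m-\tilde m$. The use of entire functions of order two in normal characterization and stability problems follows Cramér and Sapogov; see Linnik and Ostrovskii (1977).

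### Proof of Theorem 1

Let $\psi$ be the characteristic function of $\epsilon$. For real $t$, the function

$$F_t(z)=\int e^{itG(u)}\varphi_\Gamma(u-z)\,du$$

is entire and satisfies $\log|F_t(z)|\le(\mathrm{Im}\,z)^\top\Gamma^{-1}(\mathrm{Im}\,z)/2$. It tends to one locally uniformly as $t\to0$. Equating conditional characteristic functions and using continuity gives

$$e^{it\Delta(x)}F_t(Ax)\psi(t)=\tilde F_t(\tilde Ax)\tilde\psi(t),\qquad x\in\mathbb R^p,\ t\in\mathbb R.\tag{S.1}$$

*Step 1: reduction to affine $\Delta$.* This is the only step that uses (A3).

Restrict (S.1) to a line $x_0+sv$, and write it as $e^{it\Delta}\Phi_t=\tilde\Phi_t$. On any disc centered at zero, $(it)^{-1}\log(\tilde\Phi_t/\Phi_t)$ is holomorphic for small $t\ne0$, and it differs from $\Delta$ by a constant on the real diameter. Hence $\Delta(x_0+sv)=\sum_jd_js^j$ is entire with real coefficients, and the identity extends to complex $s$ for every real $t$.

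Suppose that $\Phi_t(0)\ne0$. By Jensen's formula, the mean of $\big|\log|\Phi_t|\big|$ over $|s|=\rho$ is at most $C_v\rho^2-\log|\Phi_t(0)|$, where $C_v$ does not depend on $t$ or $x_0$. The same holds for $\tilde\Phi_t$. Now

$$|t\,\mathrm{Im}\,\Delta|=\big|\log|\tilde\Phi_t|-\log|\Phi_t|\big|,\qquad \mathrm{Im}\,\Delta(x_0+\rho e^{i\theta}v)=\sum_j d_j\rho^j\sin j\theta .$$

Therefore $|td_j|\rho^j\le4C_v\rho^2+O(1)$ for $j\geq1$ as $\rho\to\infty$.

Taking $t$ small gives $d_j=0$ for $j\ge3$ on every line. So $\Delta$ is a polynomial of degree at most two, and $d_2$ depends only on $v$. By (A1), (A3) and completeness, there are arbitrarily large $t$ for which some $x_0$ has $\Phi_t(0)\ne0$. For these $t$ we have $|td_2|\le4C_v$, so $d_2=0$. Write $\Delta(x)=\delta_0+\delta_*^\top x$.

*Step 2: the row spaces agree.* Suppose that $\tilde Av=0$. Compare (S.1) at $x$ and $x+sv$ for all small $t$. Since $A$ is onto, completeness gives

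$$G(u+sAv)-G(u)=-s\delta_*^\top v\qquad\text{for all }u,s.$$

By additivity, each increment $h_l(u_l+s(Av)_l)-h_l(u_l)$ is free of $u_l$. If $(Av)_l\ne0$, this makes $h_l$ affine. Hence $Av=0$ and $\delta_*^\top v=0$.

Counting dimensions gives $\tilde r=r$ and $A=B\tilde A$ with $B$ invertible. It also gives $\delta_*=A^\top\delta$ for some $\delta\in\mathbb R^r$.

*Step 3: the rows agree.* Let $\bar h_l(z)=Eh_l(z+\xi_l)$. This function is finite and smooth, because $h_l(U_l)$ is integrable and $\Gamma_{ll}<\mathrm{Var}(U_l)$. The same is true in the second model.

Equate the conditional means and differentiate twice in $\tilde z=\tilde Ax$. With $b_l^\top$ denoting the rows of $B$, we find that

$$\sum_l\bar h_l''(z_l)\,b_lb_l^\top\quad\text{is diagonal for every }z\in\mathbb R^r.$$

If $h_l$ is not quadratic, then $\bar h_l''$ is nonconstant by completeness. Varying $z_l$ alone shows that $b_lb_l^\top$ is diagonal. At most one term remains, and its coefficient is a nonzero constant, so it too is diagonal.

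Thus $B$ is a scaled permutation matrix. Relabel and rescale $\tilde U$ so that $\tilde A=A$, and put $q_l(u)=\tilde h_l(u)-\delta_lu$. The identity for the means now says that

$$Eq_l(z+\tilde\xi_l)-Eh_l(z+\xi_l)\quad\text{is constant in }z.\tag{S.2}$$

*Step 4: $\tilde\Gamma-\Gamma$ is diagonal.* Fix a small $t\ne0$. Let $S_l$ and $T_l$ be the Fourier transforms of $e^{ith_l}$ and $e^{itq_l}$, as tempered distributions. The support of $S_l$ contains at least two points. Otherwise the bounded function $e^{ith_l}$ would be a pure exponential, and $h_l$ would be affine.

Put $\Lambda=\tilde\Gamma-\Gamma$ and $\lambda=t\tilde\Gamma\delta$. The Fourier transform of (S.1) in $z=Ax$ gives, for some $\kappa\ne0$,

$$\bigotimes_lT_l=\kappa\exp(\omega^\top\Lambda\omega/2+\lambda^\top\omega)\bigotimes_lS_l$$

as distributions on $\mathbb R^r$.

Take the tensor product of this identity with a copy in variables $\omega'$. The tensor squares of $\bigotimes T_l$ and $\bigotimes S_l$ are invariant under exchanging $\omega_l$ and $\omega_l'$. The multiplier must therefore be invariant on their support. This means that

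$$(\omega_l-\omega_l')\sum_{j\ne l}\Lambda_{lj}(\omega_j-\omega_j')=0\qquad\text{for }\omega,\omega'\in\prod_j\mathrm{supp}\,S_j.$$

Choosing points that differ exactly in coordinates $l$ and $j$ gives $\Lambda_{lj}=0$. The identity then factors as

$$T_l=\kappa_l\exp(\Lambda_{ll}\omega^2/2+\lambda_l\omega)\,S_l,\qquad\kappa_l\ne0.\tag{S.3}$$

In particular, $T_l$ and $S_l$ have the same support.

*Step 5: $\Lambda=0$ and $\delta=0$.* Suppose that $\Lambda_{ll}<0$. By (S.3), $e^{itq_l}$ is the convolution of a bounded function with a modulated normal density. It thus extends to an entire function $f$ of order at most two. Since $f(z)\overline{f(\bar z)}=1$, the function $f$ has no zeros. Hadamard's theorem shows that $q_l$ is a polynomial of degree at most two.

The degree is exactly two, because the support of $T_l$ is not a single point. Then $T_l$ is a constant multiple of $e^{iQ}$ for a real quadratic $Q$. Multiplying $S_l$ by $e^{-iQ}$ shows that $\exp(|\Lambda_{ll}|\omega^2/2-\lambda_l\omega)$ is tempered, which is false. Exchanging the roles of $h_l$ and $q_l$ excludes $\Lambda_{ll}>0$. Hence $\tilde\Gamma=\Gamma$.

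By (S.2) and completeness, $q_l-h_l$ is now constant, so $T_l$ is a constant multiple of $S_l$. By (S.3), $e^{\lambda_l\omega}$ is constant on the support of $S_l$, so $\lambda_l=0$. Thus $\delta=0$. Finally, the rescaled $\tilde U$ has the same covariance as $U$, so the scale factors in Step 3 are $\pm1$. ∎

### Proof of Proposition 1

Let $\Sigma=\mathrm{Cov}(X)$, $\Omega=\mathrm{Cov}(X\mid U)$ and $H=E(X\mid U)$. The vector $X-H$ is independent of $(H,W)$, so

$$M(s,x):=E(e^{sW}\mid X=x)=E\{e^{sW}\varphi_\Omega(x-H)\}/\varphi_\Sigma(x).$$

By (B1) and (B2), $M$ extends to an entire function on $\mathbb C^{p+1}$ with $M(0,\cdot)=1$. Moreover, $M$ and its derivatives of order at most two are bounded by $e^{CR^2}$ when $|s|,\|x\|_\infty\le4R$.

With a subscript denoting differentiation, define the entire functions

$$D(x)=\tilde M_s(0,x)-M_s(0,x),\qquad \Psi=M\tilde M_s-\tilde MM_s-DM\tilde M.$$

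Put $\eta=e^{-C_1R^2}$. The constants $C$ below do not depend on $C_1$.

*Step 1: $\Psi$ is small on a real cube.* The measure $E(e^{itY};X\in dx)$ has density

$$\chi(t,x)=e^{itm(x)}M(it,x)\varphi_\Sigma(x).$$

By (B3), $\chi$ is $e^{CR^2}$-Lipschitz in $x$ for real $|t|,\|x\|_\infty\le2R$.

Integrate $e^{ity}$ times a compactly supported Lipschitz kernel in $x$, with bandwidth $h\le1$, against $P-\tilde P$. This test function has Lipschitz constant at most $CRh^{-p-1}$. Hence

$$|\chi-\tilde\chi|\le e^{CR^2}(h+\eta h^{-p-1})\qquad\text{for }|t|\le2R,\ \|x\|_\infty\le R.$$

Take $h=\eta^{1/(p+2)}$. The case $t=0$ compares $\varphi_\Sigma$ with $\varphi_{\tilde\Sigma}$, and both exceed $e^{-CR^2}$. It follows that

$$\Xi(t,x)=e^{it\Delta(x)}M(it,x)-\tilde M(it,x)$$

is bounded by $e^{CR^2}h$ on the same set. Since $|\Xi_{tt}|\le e^{CR^2}$, Taylor's formula with step $\sqrt h$ gives $|\Xi_t|\le e^{CR^2}\sqrt h$ for $|t|\le R$.

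Now $\Xi_t(0,x)=i\{\Delta(x)-D(x)\}$, and

$$\Psi(it,x)=e^{it\Delta}M^2(\Delta-D)+iM\Xi_t+(M_s+DM)\Xi.$$

Therefore

$$|\Delta(x)-D(x)|+|\Psi(it,x)|\le e^{CR^2}\sqrt h\qquad\text{on }[-R,R]^{p+1}.\tag{S.4}$$

*Step 2: $\Psi$ is small on a polydisc.* The two-constants theorem (Ransford 1995, Section 4.3) gives an absolute $\theta\in(0,1)$ with the following property. If a holomorphic function is bounded by $B$ on $|z|<2R$ and by $B\varepsilon$ on $[-R,R]$, with $\varepsilon\le1$, then it is bounded by $B\varepsilon^\theta$ on $|z|\le R$. Applying this to one variable at a time gives

$$|\Psi(s,x)|\le e^{CR^2}\eta^{c}\qquad\text{for }|s|\le R,\ x\in\mathbb D_R.$$

*Step 3: the bound on $D$.* Fix $x\in\mathbb D_R$ and let $f=M(\cdot,x)$. Then $f(0)=1$, and $\log|f|\le T=CR^2$ on $|s|\le4R$. We claim that

$$\frac1{\pi R^2}\int_{|s|\le R}\Big(\big|\log|f|\big|+R\,|f'/f|\Big)\le CT,\tag{S.5}$$

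where the integral is with respect to area.

By Jensen's formula, $f$ has at most $T/\log2$ zeros in $|s|<2R$. Write $f=\mathcal Be^{w}$ on that disc, where $\mathcal B$ is the Blaschke product of these zeros. The harmonic function $T-\mathrm{Re}\,w$ is nonnegative, and its value at zero is at most $T$. Harnack's inequality and the gradient estimate give $|\mathrm{Re}\,w|+R|w'|\le CT$ on $|s|\le R$.

A zero $a$ contributes at most $C+\big|\log(|s-a|/R)\big|+R/|s-a|$ to the integrand, and this has bounded mean. This proves (S.5).

Apply (S.5) also to $\tilde f=\tilde M(\cdot,x)$. There is then a point $|s|\le R$ at which both functions have modulus at least $e^{-CR^2}$ and logarithmic derivative at most $CR$ in modulus. At that point,

$$|D(x)|=\Big|\frac{\tilde f'}{\tilde f}-\frac{f'}{f}-\frac{\Psi}{f\tilde f}\Big|\le CR+e^{CR^2}\eta^c.$$

For $C_1$ large enough, this bound and (S.4) prove the proposition. ∎

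### Proof of Proposition 2

We invert a normal convolution by adding imaginary noise, as in Stefanski (1989). We then show that the truncated inverse is almost a probability kernel.

Take $c_0\le1/5$ and put $f_w(z)=\varphi(w-D(z))$. For $z\in\mathbb D_{4R}$,

$$\int f_w(z)\,dw=1,\qquad |f_w(z)|\le e^{c_0^2R^2/2}\varphi(w-\mathrm{Re}\,D(z)).\tag{S.6}$$

For $u\in Q=[-R,R]^p$, define

$$k(w\mid u)=\int_Qf_w(u+i\zeta)\varphi_{I}(\zeta)\,d\zeta.$$

This function is real by symmetry, and its integral in $w$ is $1-O(e^{-R^2/2})$.

*Step 1: inversion.* Let $\|x\|_\infty\le R/2$, and let $\zeta,\zeta'$ be independent $N(0,I_p)$ vectors. The event $\mathcal E=\{\|\zeta'+i\zeta\|_\infty\le R/2\}$ has probability at least $1-pe^{-R^2/8}$. On this event, both $x+\zeta'$ and $\zeta$ lie in $Q$.

By the mean value property, $E\{f_w(x+\zeta'+i\zeta)I(\mathcal E)\}=P(\mathcal E)f_w(x)$. Together with (S.6), this gives

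$$\int\big|E\{k(w\mid x+\zeta')I(x+\zeta'\in Q)\}-f_w(x)\big|\,dw\le Ce^{-R^2/10}.\tag{S.7}$$

*Step 2: near positivity.* By (S.6), $\int_{|w|>R}|k(w\mid u)|\,dw\le e^{-R^2/4}$.

For $|w|\le R$, write $f_w=\varphi(w)e^{-q}$, where $q=D^2/2-wD$. Then $|q|\le2c_0R^2$ on $\mathbb D_{4R}$. For small $c_0$, Cauchy's estimates on $\mathbb D_{3R}$ give

$$\|\nabla q\|_2\le R/4,\qquad\|\nabla^2q\|\le Cc_0.$$

By Brouwer's theorem, there is a real vector $a$ with $\|a\|_2\le R/4$ and $a=\nabla q(u+a)$.

Shift the contour in the definition of $k$ from $\zeta$ to $\zeta-ia$, one coordinate at a time. On each side piece, one coordinate has real part $\pm R$. The side pieces therefore contribute at most

$$CR\exp\{R^2(1/50+1/32-1/2)\}\le Ce^{-R^2/4}.$$

The shifted integral equals

$$f_w(u+a)\,e^{\|a\|_2^2/2}\int_Qe^{\tau(\zeta)}\varphi_I(\zeta)\,d\zeta,\qquad \tau(\zeta)=q(u+a)+ia^\top\zeta-q(u+a+i\zeta).$$

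By the choice of $a$, we have $|\tau(\zeta)|\le Cc_0\|\zeta\|_2^2$. The real part of the last integral is thus at least $P(\zeta\in Q)-E(e^{Cc_0\|\zeta\|_2^2}-1)$, which is positive for small $c_0$ and large $R_0$. Hence $k(w\mid u)\ge-Ce^{-R^2/4}$ for $|w|\le R$.

*Step 3: a probability kernel.* For $u\in Q$, let $k^*(\cdot\mid u)$ be the density proportional to $\max\{k(w\mid u),0\}I(|w|\le R)$. By Step 2, it is within $Ce^{-R^2/8}$ of $k(\cdot\mid u)$ in $L^1$. For $u\notin Q$, let it be uniform on $[-1,1]$.

Put $U_0=X+\zeta'$, so that $\mathrm{Cov}(X\mid U_0)=I_p/2$. The quantile transform gives a variable $W_0=G_0(U_0,N_0)$ with conditional density $k^*(\cdot\mid U_0)$. Here $N_0$ is an independent standard normal variable and $|G_0|\le R$.

By (S.7) and $P(\|X\|_\infty>R/2)\le pe^{-R^2/8}$, the laws of $(X,W_0)$ and $(X,D(X)+N)$ are within $Ce^{-R^2/10}$ in total variation. Schwarz's lemma gives $|D(x)|\le c_0\|x\|_2$ on $Q$. Since $|W_0|\le R$,

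$$Ee^{W_0^2/20}\le Ee^{(c_0^2\|X\|_2^2+N^2)/10}+Ce^{R^2/20-R^2/10}\le5/4$$

for small $c_0$ and large $R_0$.

*Step 4: additivity.* Restrict $G_0$ to large cubes, extend it periodically, and take Fejér means. This gives trigonometric polynomials, bounded by $R$, that converge to $G_0$ in probability under the law of $Z_0=(U_0^\top,N_0)^\top$.

For such a polynomial $\sum_lc_l\cos(\omega_l^\top Z_0+\theta_l)$, take as unobserved groups the scalars $\omega_l^\top Z_0+\varsigma N_l$, with component functions $c_l\cos(\cdot+\theta_l)$. Here $\varsigma>0$ and the $N_l$ are new independent standard normal variables. Scaling to unit variance is absorbed in the component functions. The joint covariance of these groups and $X$ is nonsingular, and $\mathrm{Cov}(X\mid U)\succeq I_p/2$.

Choose first the polynomial and then $\varsigma$. By bounded convergence, we can arrange that

$$E|G(U)-W_0|\le e^{-R^2},\qquad Ee^{G(U)^2/20}\le3/2.$$

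With a standard normal $\epsilon$, we get $Ee^{W^2/40}\le(3/2)(9/10)^{-1/2}<2$, so (B2) holds. The total variation distance between the laws of $(X,W)$ and $(X,W_0+\epsilon)$ is at most $E|G(U)-W_0|$. The proposition follows from Step 3. ∎

### Proof of Theorem 2

The third moments of $(X,Y)$ are uniformly bounded over $\mathcal M$. For laws on $\mathbb R^{p+1}$ with bounded third moments, Theorem 1 of Fournier and Guillin (2015) implies $Ed_W(P_n,P)\le Cn^{-1/(p+2)}$.

We have $d_W(\hat P,P)\le2d_W(P_n,P)+1/n$. By Markov's inequality, outside an event of probability $Cn^{-c}$, Proposition 1 applies to the true and fitted models with $R^2=c\log n$. Since $\nu_j(g_k)\ell_k\le C$, that event and small values of $n$ are covered by the term $Cn^{-c}$.

Let $D_j$ be the Taylor polynomial of $D$ at zero of degree $j$, and put $y=2\|x\|_\infty/R$. By Cauchy's estimate, the homogeneous part of $D$ of degree $i$ is bounded by $CR(y/2)^i$. Sum this bound over $i>j$ when $y\le1$, and over $i\le j$ when $y>1$. We obtain

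$$|\Delta(x)-D_j(x)|\le CRy^{j+1}+e^{-R^2}+|\Delta(x)|I(y>1).$$

Let $\|\cdot\|$ be the $L^2$ norm under the true law of $X$. Normal moment and tail bounds, together with (B3), give

$$\|\Delta-D_j\|\le CR\Big(\frac{C\sqrt{j+1}}{R}\Big)^{j+1}+Ce^{-cR^2}\le\Big(\frac{Cj}{\log n}\Big)^{j/2}+Cn^{-c}.\tag{S.8}$$

Project $\Delta$ onto the orthogonal complement of the polynomials of degree at most $j$. The result is $\sum_{k\le J}f_k$, where

$$f_k=g_k^\circ(\beta_k^\top V_k)-\hat g_k^\circ(\hat\beta_k^\top V_k),$$

and the circle denotes removal of the Hermite terms of degree at most $j$. Its norm is at most $\|\Delta-D_j\|$.

For jointly normal vectors $Z_1,Z_2$ with first canonical correlation $\rho$, and square integrable $f$, one has

$$E\,\mathrm{Var}\{f(Z_1)\mid Z_2\}\ge(1-\rho^2)\mathrm{Var}\{f(Z_1)\}$$

(Janson 1997, Chapter 10). By (B1), $1-\rho^2\ge L^{-2}$ for $V_k$ and the remaining observed groups. Conditioning first on those groups, and then on $\hat\beta_k^\top V_k$, gives

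$$\Big\|\sum_{i\le J}f_i\Big\|\ge L^{-1}\|f_k\|\ge L^{-1}\ell_k(\hat\beta_k)\,\nu_j(g_k).$$

Combining this with (S.8) proves the theorem. ∎

### Proof of Theorem 3

*Lower bound.* Take $X\sim N(0,I_p)$ and $R^2=20\log n$. Let $e_1,e_2$ be coordinate vectors in $\mathbb R^{p_1}$, and put

$$\beta_1=e_1,\qquad\tilde\beta_1=e_1\cos\theta+e_2\sin\theta,\qquad\theta=\frac{c_0}{6\{1+\mu_g(6R)\}}.$$

Let $m$ and $\tilde m$ have these indices, the same first component $g$, and identical remaining terms. Then $D=m-\tilde m$ is entire and $D(0)=0$. On $\mathbb D_{4R}$ we have $|D|\le6R\theta\mu_g(6R)\le c_0R$.

The first model is $Y=m(X)+\sqrt2N$. The second is $Y=\tilde m(X)+W$, with $W$ from Proposition 2. Both belong to $\mathcal M$. The laws of their samples of size $n$ are within $Cne^{-R^2/10}=C/n$ in total variation.

Under this design, $\ell_1$ is the sine of the angle between two lines, which is a metric. Hence the two risks of any estimator sum to at least $(1-C/n)\sin\theta$. Since $\mu_g(6R)\ge\mu_g(1)>0$, the lower bound follows.

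*Upper bound.* Let $\varrho\le1$ be the supremum of the risk of $\hat\beta_1$ over models with $g_1=g$. Expand $g'=\sum_{j\ge0}a_jH_j$ in the Hermite polynomials $H_j(z)=E(z+iN)^j$. Then

$$|H_j(z)|\le(|z|+\sqrt j)^j,\qquad |a_j|=\frac{|E\{g(N)H_{j+1}(N)\}|}{j!}\le\nu_j(g)\Big(\frac{j+1}{j!}\Big)^{1/2}.$$

The $a_j$ are also the Taylor coefficients of $Eg'(z+N)$, which is entire of order less than two. Thus $|a_j|\le(16j)^{-j/2}$ for large $j$, and the Hermite series converges locally uniformly on $\mathbb C$.

Let $c_1$ be small and $|z|\le\sqrt{c_1\log n}$. For $1\le j\le c_1\log n$, the first term in Theorem 2 is at least $n^{-c}$. That theorem and $j^j\le e^jj!$ give $\varrho|a_j|\le(C/\log n)^{j/2}$, with $C$ free of $c_1$. Hence

$$\varrho|a_jH_j(z)|\le(4Cc_1)^{j/2}\le2^{-j}.$$

For $j>c_1\log n$ and large $n$, we have $|a_jH_j(z)|\le(16j)^{-j/2}(2\sqrt j)^j=2^{-j}$. Summing over $j$ gives $\varrho\,\mu_g(\sqrt{c_1\log n})\le|a_0|+1$. ∎

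### Proof of Corollary 1

The last assertion is Theorem 1 with $r=1$ and affine $m,\tilde m$.

Suppose that, in law, $Y=b^\top X+\tau N+e_0$, with $X,N,e_0$ independent and $\tau>0$. For any $\tilde\alpha$, take $Z=(b-\tilde\alpha)^\top X+\tau N$, a linear link, and the error $e_0$. This model gives the same law of $(X,Y)$, so $\alpha$ is not identified.

Conversely, suppose that $\alpha$ is not identified. By Theorem 1, $g$ is affine or $A=0$. In either case, $Y-b^\top X$ is independent of $X$ for some $b$. Some representation has $\tilde\alpha\ne b$. In that representation, $Y-b^\top X$ is the sum of the nondegenerate normal variable $(\tilde\alpha-b)^\top\{X-E(X\mid\tilde U)\}$ and an independent function of $(\tilde U,\tilde\epsilon)$. ∎

### Proof of Corollary 2

Parts 1 and 2 follow from Theorem 3, because $\mu_g(\rho)\asymp\rho^{q-1}$ and $\log\mu_g(\rho)\sim|a|\rho$, respectively.

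In part 3, integration by parts gives $|E\{g(N)H_j(N)\}|=|b|(j-3)!!/\sqrt{2\pi}$ for even $j\ge4$. Stirling's formula yields $\nu_j(g)\ge cj^{-5/4}$ for all $j\geq1$, with $c$ depending on $b$. Apply Theorem 2 with $j=\lfloor\log n/(eC)\rfloor$. ∎
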